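# When Local Work Stops Paying: Tight Dimension-Free Communication Bounds for Decentralized Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized stochastic approximation (SA), agents seek the fixed point of the average of their operators, which is a $\beta$-contraction in a general norm. Suppose that this norm is within a factor $\delta$ of a Euclidean norm, the local mean operators are $\ell$-Lipschitz with $\ell\ge\beta$, and the network has spectral gap at least $1-\rho$. For $\beta,\rho\in[1/2,1)$ and small relative mean-square error $\varepsilon\le1-\beta$, we prove that the optimal number of gossip steps is

$$\Theta\left(\frac{\operatorname{arcosh}(\delta\ell/\beta^2)}{(1-\beta)\sqrt{1-\rho}}\log\frac1\varepsilon\right).$$

The constants are universal, and the worst case is taken over networks, norms and dimensions. The lower bound covers randomized algorithms with unlimited messages and any dimension-independent number of operator evaluations. The matching algorithm uses Markovian samples and messages of $O(\log\frac1{1-\beta})$ vectors. In particular, the square-root saving that local updates provide for Euclidean contractions fails in some norms arbitrarily close to Euclidean.

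## 1 Introduction

Stochastic approximation computes fixed points from noisy operator evaluations. In its decentralized form, each of $m$ agents samples its own operator and communicates with its neighbors in order to solve

$$x=\bar F(x):=\frac1m\sum_{i=1}^m\bar F_i(x).\tag{1}$$

Cao, Sun and Xu [1] study this problem when the norm is arbitrary and only the average $\bar F$ is required to contract. Their method, DLSA, combines local updates with FastMix. It reaches mean-square error $\varepsilon$ in $\widetilde O(\varepsilon^{-1}(1-\rho)^{-1/2})$ gossip steps, with hidden factors that depend on the norm and the contraction factor. They give no lower bound.

Euclidean theory suggests that local work can do much more. If every $\bar F_i$ is a Euclidean $\beta$-contraction, then $\widetilde O((1-\beta)^{-1/2})$ averaging rounds suffice [6], whereas plain fixed-point iteration uses $\widetilde O((1-\beta)^{-1})$. We determine how much of this saving survives in the setting of [1].

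Two numbers measure the departure from the Euclidean case. The distortion $\delta$ equals one for a Euclidean norm. The ratio $\ell/\beta$ equals one when every local operator is a $\beta$-contraction. Up to constants, the optimal communication cost depends on these two numbers only through their product (Table 1).

**Table 1:** Optimal worst-case number of gossip steps under the conditions of Corollary 1. Here $\Delta=\delta\ell/\beta-1$, and the common factor $(1-\rho)^{-1/2}\log(1/\varepsilon)$ is omitted.

| Regime | Example | Cost |
|---|---|---|
| $\Delta\le1-\beta$ | Euclidean local contractions | $1/\sqrt{1-\beta}$ |
| $1-\beta\le\Delta\le1$ | Nearly Euclidean norm, or slightly expansive agents | $\sqrt\Delta/(1-\beta)$ |
| $\Delta\ge1$ | Large distortion, or strongly expansive agents | $\log(1+\Delta)/(1-\beta)$ |

**Contributions**

- We prove the lower bounds in Table 1 for all randomized algorithms with a dimension-independent evaluation budget. They hold without sampling noise and when the norm is known. For any fixed $\Delta>0$, local work cannot improve the worst-case order $1/(1-\beta)$.
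- We give one algorithm that attains all three regimes under Markovian sampling. Its communication cost is logarithmic in $1/\varepsilon$ and independent of $m$ and the mixing time. Its sample cost has the same order in $\varepsilon$ as that of DLSA.
- For Q-learning with a generative model and sufficiently many state-action pairs $d$, we determine the optimal cost of methods that exchange Q-tables. It contains an unavoidable factor $\log d$.

## 2 Related works

Zeng, Doan and Romberg [3] analyze decentralized Markovian SA in Euclidean geometry. Wang and Zheng [2] allow local steps and general norms, but require each agent to contract. The analysis in [1] removes that requirement. The local fixed-point methods of [4] reduce communication but converge only to an approximation of the target.

ProxSkip [5] obtains a square-root communication saving in optimization by correcting local drift. Zhang et al. [6] extend it to strongly monotone cocoercive operators with a server. This covers $I-\bar F_i$ when $\delta=1$ and $\ell=\beta$. Our inner loop is an implicit, deterministic variant of these methods, related to Douglas–Rachford splitting [7], and its energy estimate is standard.

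The closest lower bounds are Euclidean and impose a linear-span restriction. Arjevani and Shamir [8] divide the links of a quadratic chain between two machines. Scaman et al. [9] place this construction on a network and obtain the order in the first row of Table 1. For strongly monotone variational inequalities, the corresponding bound is linear in the condition number [10]. To our knowledge, neither the transition in the second row nor the logarithmic growth in the third has appeared in the literature.

Salgia and Chi [11] prove a lower bound of order $1/(1-\gamma)$, up to logarithms, on the rounds needed for statistical speedup by a class of federated Q-learning methods. Jang and Ryu [12] study the optimality of fixed-point iteration when operator evaluations are counted. We count communication and allow exact local operators.

We borrow the alternating chain from [8] and the use of hidden random directions from [13, 14]. One of our norms is an extremal norm in the sense of Rota and Strang [15]. Solving for a whole trajectory under exponential weights goes back to Bielecki [16] and to waveform relaxation [17].

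## 3 Problem settings

Agent $i$ observes a Markov chain with stationary law $\pi_i$, and $\bar F_i(x)=\mathbb E_{Y\sim\pi_i}F_i(x,Y)$ for $x\in\mathbb R^d$. As in [1], conditionally on the joint past, the sample $l$ steps ahead has law within $c_{\rm mix}r_{\rm mix}^l$ of $\pi_i$ in total variation, where $r_{\rm mix}<1$. Put $\tau=1+c_{\rm mix}/(1-r_{\rm mix})$.

**Assumption 1 (Operator).** The following hold in a norm $\|\cdot\|_c$.

(i) Every $F_i(\cdot,Y)$ is $L$-Lipschitz.

(ii) The average $\bar F$ is a $\beta$-contraction, with fixed point $x^\star$.

(iii) $\|F_i(x^\star,Y)\|_c+\|x^\star\|_c\le B$ for all $i$ and $Y$.

(iv) Every $\bar F_i$ is $\ell$-Lipschitz, where $\ell\ge\beta$.

(v) Some inner-product norm satisfies $\|x\|_e\le\|x\|_c\le\delta\|x\|_e$.

Conditions (i)–(iii) follow from Assumption 1 of [1]. Conditions (iv) and (v) add no restriction: one can take $\ell=\max\{L,\beta\}$ and, by John's theorem, $\delta=\sqrt d$.

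**Assumption 2 (Network).** The matrix $W$ is nonnegative, symmetric and doubly stochastic, with positive diagonal. Its positive off-diagonal entries are the edges of the network. With $J=\mathbf1\mathbf1^\top/m$, it satisfies $\|W-J\|_2\le\rho$.

**Algorithms.** Agents may know the network, the norm and all parameters, and may share randomness. They access their operators by evaluation at points of their choice. In one *gossip step*, each agent sends an arbitrary message to each neighbor. An algorithm has *budget* $Q$ if each agent makes at most $Q$ evaluations. It is *dimension-free* if $Q$ does not depend on $d$. The budget may depend arbitrarily on the other numerical parameters.

For outputs $\hat x_1,\dots,\hat x_m$ with average $\hat x$, the error is

$$\mathcal E=\mathbb E\Big[\frac1m\sum_i\|\hat x_i-x^\star\|_c^2\Big].$$

The mean-square estimation and consensus errors of [1] are at most $\mathcal E$ and $4\mathcal E$, respectively.

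**Notations.** Throughout, $\beta,\rho\in[1/2,1)$, and $c,C$ denote positive universal constants. We write

$$\mu=1-\beta,\qquad\Gamma=\frac{\delta\ell}{\beta^2},\qquad\psi=\operatorname{arcosh}\Gamma,\qquad T_\star=\frac{\psi}{\mu\sqrt{1-\rho}},\qquad A=\frac\Gamma\mu.$$

## 4 Algorithm

The algorithm computes a window of $w$ successive implicit fixed-point steps at once. For a sufficiently large universal constant $C_0$, set

$$\lambda=(1-\Gamma^{-2})^{-1/2}=\coth\psi,\qquad a=\Gamma^{-4},\qquad\omega=\frac1{1+\Gamma^2},$$

$$w=\Big\lceil\frac{\log(1/\mu)}{\log(1/\omega)}\Big\rceil,\qquad H=\lceil4\lambda\log(144\lambda)\rceil,\qquad K=\lceil C_0\lambda\log A\rceil.$$

Given its current estimate $y_i$, agent $i$ defines an operator on windows $z=(z_0,\dots,z_w)$ by

$$G_i(z)_0=y_i,\qquad G_i(z)_k=\bar F_i\big(az_k+(1-a)z_{k-1}\big),\quad1\le k\le w.\tag{2}$$

Each call to $\widehat G_i$ replaces $\bar F_i$ by its average over the next $N$ samples.

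For communication we use FastMix with base matrix $(I+W)/2$. By [18, Proposition 1], $n$ steps apply a polynomial $\widetilde W$ in $W$ with $\widetilde W\mathbf1=\mathbf1$ and

$$\|\widetilde W-J\|_2\le\sqrt{14}\Big(1-(1-2^{-1/2})\sqrt{(1-\rho)/2}\Big)^n.$$

Choose the least $n$ that makes the right side at most $1/2$, and let $P=\widetilde W^2$. Then $0\preceq P-J\preceq I/4$, and applying $P$ costs $O((1-\rho)^{-1/2})$ gossip steps.

**Algorithm 1** Windowed Local Stochastic Approximation

Start from $y_i=g_i=0$. In each epoch, do the following.

1. Set $x_i=(y_i,\dots,y_i)$ and $h_i=(0,g_i,\dots,g_i)$.
2. Repeat for $K$ rounds:
   - Set $z_i=x_i$. Perform $H$ local updates $z_i\leftarrow\big(x_i+h_i+\lambda\widehat G_i(z_i)\big)/(1+\lambda)$.
   - Set $x_i\leftarrow\sum_jP_{ij}z_j$, and then $h_i\leftarrow h_i+x_i-z_i$.
3. Keep the last blocks: $y_i\leftarrow x_{i,w}$ and $g_i\leftarrow h_{i,w}$.

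The output is $\hat x_i=y_i$. The algorithm never evaluates a norm or an inner product.

### 4.1 Main Results

**Theorem 1 (Lower bound).** Fix $\beta,\rho\in[1/2,1)$, $\delta\ge1$ and $\ell\ge\beta$. There is a network satisfying Assumption 2, with at most $C\Gamma^2/\sqrt{1-\rho}$ agents, that has the following property. For all $T\ge0$ and $Q\ge2$, there are a dimension $d$, a norm and a distribution over noiseless instances satisfying Assumption 1, on which every algorithm with budget $Q$ and at most $T$ gossip steps has

$$\mathcal E\ge\mathbb E\|\hat x-x^\star\|_c^2\ge cB^2\exp(-CT/T_\star).$$

With the other parameters fixed, $d=O(\log Q)$.

**Theorem 2 (Finite-time convergence).** Suppose Assumptions 1 and 2 hold with $\beta,\rho\in[1/2,1)$, and $N\ge A^{C_0}(1+L)^2\tau$. If an epoch of Algorithm 1 ends after $T$ gossip steps in total, then

$$\mathcal E\le8B^2\exp(-cT/T_\star)+\frac{A^C(1+L)^2\tau B^2}{N}.$$

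An epoch takes at most $CT_\star\log(1/\mu)$ gossip steps. Each message contains at most $2+\log_2(1/\mu)$ vectors in $\mathbb R^d$.

**Corollary 1 (Communication and sample complexity).** There is a universal $\varepsilon_0>0$ such that the following holds for $\beta,\rho\in[1/2,1)$ and $\varepsilon\le\min\{\varepsilon_0,1-\beta\}$. The least number of gossip steps with which a dimension-free algorithm guarantees $\mathcal E\le\varepsilon B^2$ on all instances with parameters $(\beta,\ell,\delta,\rho)$ is

$$\Theta\left(\frac{\operatorname{arcosh}(\delta\ell/\beta^2)}{(1-\beta)\sqrt{1-\rho}}\log\frac1\varepsilon\right).$$

Algorithm 1 attains this order with at most $A^C(1+L)^2\tau\varepsilon^{-1}\log(1/\varepsilon)$ samples per agent.

*Proof.* Theorem 1 gives the lower bound once $\varepsilon\le c^2$. In Theorem 2, take $N=\lceil A^C(1+L)^2\tau/\varepsilon\rceil$ with $C$ large. Stop at the first epoch for which the first term is at most $\varepsilon B^2/2$. Rounding up to a whole epoch does not change the order, because $\varepsilon\le\mu$. Each round uses $HN$ samples. ∎

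**The effect of the norm.** The analysis of DLSA requires an effective mixing factor of order $1/(\delta\sqrt m)$, divided further by a Markov delay [1, Eq. (116)]. FastMix pays the logarithm of each of these quantities. Corollary 1 shows that the dependence on $m$ and on the delay can be removed, while $\log\delta$ is necessary in the worst case.

**The effect of $H$.** Algorithm 1 uses $H=\widetilde O(1+1/\psi)$ local updates per round. This is about $(1-\beta)^{-1/2}$ in the first regime of Table 1 and a constant in the third. Further local updates cannot improve the order of communication.

### 4.2 Application in Decentralized Q-learning

Let the agents have MDPs on the same $d$ state-action pairs, with rewards in $[0,1]$ and discount $\gamma\in[1/2,1)$. Each has a generative model. The target is the fixed point of the averaged Bellman optimality operator, which is the target of [1] under identical coverage. We use the sup norm and $B=2/(1-\gamma)$.

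A *table-passing method* starts from zero tables. It may form linear combinations of tables that it holds or receives, and apply exact or sampled local Bellman updates to any entries. This class contains Algorithm 1. It also contains DLSA started at zero, with any stepsize, any $H$ and any FastMix schedule.

**Corollary 2 (Decentralized Q-learning).** Let $\rho\in[1/2,1)$, $\varepsilon\le\min\{\varepsilon_0,1-\gamma\}$ and $d\ge\big(\log(1/\varepsilon)/(1-\gamma)\big)^2$. The optimal worst-case number of gossip steps for a table-passing method to achieve $\mathcal E\le\varepsilon B^2$ is

$$\Theta\left(\frac{\log d}{(1-\gamma)\sqrt{1-\rho}}\log\frac1\varepsilon\right).$$

This lower bound does not cover agents that transmit their transition models.

### 4.3 Analysis sketch

In the lower bound, the solution is spread along a chain, and learning each new level requires a trip across the network. For small $\Delta$, two distant groups of agents average alternating pairs of levels with weights $(1\pm\sigma)/2$. The unequal weights push the solution a distance of order $\sigma/\mu$ along the chain. Yet every product of these averaging maps has Euclidean norm at most $\sqrt{1+\sigma^2}$. A drift of $\sigma$ therefore costs only $O(\sigma^2)$ in distortion, which produces the factor $\sqrt\Delta$.

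For large $\Delta$, we give each level many coordinates and place their owners on a subdivided expander. Each trip then takes order $\log(1+\Delta)/\sqrt{1-\rho}$ steps.

In the upper bound, exponential weights make every window operator (2) a Euclidean contraction. The inner loop can then use the square-root saving. The norm $\|\cdot\|_c$ enters through the progress made along the window. Computing $w$ steps together spreads the cost $\log A$ of an accurate inner solution over those steps, which avoids an extra logarithm.

## 5 Conclusion

Among dimension-free algorithms, norm distortion and loss of local contraction have the same worst-case communication price, determined by $\operatorname{arcosh}(\delta\ell/\beta^2)$. The result is a worst case over norms of a given distortion, and a particular norm may be easier. We have not optimized the polynomial factors in the sample bound. If each message must be a single vector, our bounds differ by a factor of at most $O(\log\frac1{1-\beta})$, and we do not know whether this factor can be removed.

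## A Detailed Analysis of the Lower Bound

Throughout this appendix, $\phi=1/24$.

### A.1 The network

**Lemma 1 (Distant classes).** Let $p\ge2$ be an integer and put

$$n=6\cdot2^p,\qquad r=\frac{p}{8000\sqrt{1-\rho}}.$$

There is a network satisfying Assumption 2 whose agents split into equal classes $S_1,\dots,S_n$, each of size $O((1-\rho)^{-1/2})$. There is also a relation $j'\to j$ on $[n]$, with all in-degrees and out-degrees equal to $\phi n$, such that $j'\to j$ implies $\operatorname{dist}(S_{j'},S_j)\ge r$.

*Proof.* Repeated 2-lifts of $K_{3,3}$ give a simple 3-regular graph on $n$ vertices with second adjacency eigenvalue at most $2\sqrt2$ [19, Theorem 5.5 and its proof]. Its Laplacian gap exceeds $1/6$.

Let $q=\lceil(1-\rho)^{-1/2}\rceil$. Replace each edge by a path with $2q+1$ edges. Let $S_j$ consist of the $3q+1$ vertices within distance $q$ of the original vertex $j$.

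Take a function $f$ on the subdivided graph, shifted to have mean zero on the original vertices. Let $\mathcal D(f)$ be the sum of its squared differences over edges. Cauchy–Schwarz along the paths gives

$$\sum_{j=1}^nf_j^2\le6(2q+1)\mathcal D(f),\qquad\sum_j\sum_{i\in S_j}(f_i-f_j)^2\le q^2\mathcal D(f).$$

Hence

$$\sum_if_i^2\le\big[12(3q+1)(2q+1)+2q^2\big]\mathcal D(f)\le146q^2\mathcal D(f).$$

Let $W_0$ be the identity minus one sixth of the Laplacian of the subdivided graph. It is stochastic and positive semidefinite, with

$$\|W_0-J\|_2\le1-\frac1{876q^2}\le1-\frac{1-\rho}{3504}.$$

The network $W=W_0^{8000}$ therefore satisfies $\|W-J\|_2\le e^{-2(1-\rho)}\le\rho$. Taking this power shortens distances by a factor of at most $8000$.

A ball of radius $p-1$ in the original graph has fewer than $3\cdot2^{p-1}=n/4$ vertices. Thus the pairs at distance at least $p$ form a bipartite graph on $[n]\sqcup[n]$ with minimum degree at least $3n/4$. By Hall's theorem, such a graph has a perfect matching as long as its minimum degree is at least $n/2$. Extract $\phi n$ disjoint perfect matchings to define the relation. Related classes are at distance at least $p(2q+1)-2q\ge pq$ in the subdivided graph. ∎

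### A.2 The chains

We index coordinates by $s=(k,j)\in\mathbb Z\times\mathcal J$, with $\mathcal J$ finite, and call $k$ the *level*. A norm is *monotone* if the entrywise inequality $|x|\le|y|$ implies $\|x\|\le\|y\|$.

**Lemma 2 (Chains with drift).** Let $\Lambda\ge1$. There are $p\ge2$ and $\sigma\in[0,1]$ with $2^p\le4\Lambda^2$ and $\operatorname{arcosh}\Lambda\le2p\sigma$ for which the following holds. On the network of Lemma 1, one can choose $\mathcal J$, a row-stochastic matrix $M_i$ for each agent, and an owner class $O_s$ for each coordinate, so that:

(a) A monotone norm $\|\cdot\|_*$, invariant under shifts of the level, satisfies $\|x\|_2\le\|x\|_*\le\Lambda\|x\|_2$ and $\|M_ix\|_*\le\|x\|_*$.

(b) The average $\bar M$ is doubly stochastic. On vectors that depend only on the level,

$$(\bar Mx)_k=(1-\phi)x_k+\phi\Big(\frac{1+\sigma}2x_{k-1}+\frac{1-\sigma}2x_{k+1}\Big).$$

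(c) If $s\ne s'$ and $M_i(s,s')>0$, then $s$ and $s'$ lie on adjacent levels. Agent $i$ belongs to the owner class of the lower coordinate and is at distance at least $r$ from the owner class of the upper one.

*Proof.* **Case $\Lambda<5$.** Take $p=2$, let $\mathcal J$ be a singleton, and put $\sigma=\min\{1,\sqrt{\Lambda^2-1}\}$. Then $\operatorname{arcosh}\Lambda\le\min\{3,\sqrt{\Lambda^2-1}\}\le3\sigma$.

Choose two related classes. One owns the even levels and the other owns the odd levels. For $e\in\{0,1\}$, let $E_e$ replace both entries of each pair $(x_k,x_{k+1})$ with $k\equiv e\pmod2$ by

$$\frac{1+\sigma}2x_k+\frac{1-\sigma}2x_{k+1}.$$

The owners of parity $e$ use $M_i=E_e$, and all other agents use $I$. Property (c) holds by construction. Since $n=24$, we have $\bar M=(1-2\phi)I+\phi(E_0+E_1)$, which gives (b).

Define

$$\|x\|_*=\max\big\{\|x\|_2,\ \|E_0|x|\|_2,\ \|E_1|x|\|_2\big\}.$$

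This is a monotone norm because $E_0$ and $E_1$ are nonnegative. It is shift-invariant because a shift exchanges them. Its distortion is at most $\|E_e\|_2=\sqrt{1+\sigma^2}\le\Lambda$.

A vector $y$ in the range of $E_e$ consists of a sequence $(\alpha_l)$ with each entry written twice. Then $E_ey=y$, while $E_{1-e}y$ consists of the sequence $(\frac{1+\sigma}2\alpha_l+\frac{1-\sigma}2\alpha_{l+1})$ with each entry written twice. Thus $\|E_{1-e}y\|_2\le\|y\|_2$. Taking $y=E_e|x|$ gives

$$\|E_ex\|_*\le\|y\|_*=\|y\|_2\le\|x\|_*.$$

**Case $\Lambda\ge5$.** Take the largest $p$ with $n=6\cdot2^p\le\Lambda^2$, and put $\sigma=1$. Then $p\ge2$ and $\operatorname{arcosh}\Lambda\le\frac12\log(48\cdot2^p)\le2p$.

Let $\mathcal J=[n]$ and $O_{(k,j)}=S_j$. For $i\in S_{j'}$, set

$$(M_ix)_{k,j}=\begin{cases}x_{k-1,j'}&\text{if }j'\to j,\\x_{k,j}&\text{otherwise.}\end{cases}\tag{3}$$

Property (c) again holds by construction, and (b) follows from regularity of the relation. Use the norm $\|x\|_*=\sqrt n\max_j\|x_{\cdot,j}\|_2$. Each sequence $(M_ix)_{\cdot,j}$ is a copy or a shift of one of the sequences $x_{\cdot,j''}$, so (a) holds. ∎

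### A.3 Proof of Theorem 1

**Choice of norm.** Apply Lemma 2 with $\Lambda=\max\{\delta,\ell/\beta\}$. If $\Lambda=\delta$, keep its norm. Otherwise replace $\|\cdot\|_*$ by $\|\cdot\|_2$. In that case $\|M_i\|_2\le\Lambda=\ell/\beta$ by (a), and $\|\bar M\|_2\le1$ by double stochasticity.

In both cases the chosen norm is monotone and shift-invariant, with distortion at most $\delta$. The operator norms of $\beta M_i$ and $\beta\bar M$ are at most $\ell$ and $\beta$.

**The solution profile.** Let $\eta>0$ solve

$$\cosh\eta+\sigma\sinh\eta=1+\frac{\mu}{\beta\phi}.\tag{4}$$

Since $\mu/(\beta\phi)\le48\mu\le24$, we have $e^\eta\le50$, $\eta^2\le96\mu$ and $\sigma\eta\le48\mu$. In particular, $\eta(\sigma+\sqrt\mu)\le58\mu$.

Also $\Gamma\le\Lambda^2/\beta$, and $\operatorname{arcosh}(xy)\le\operatorname{arcosh}x+\operatorname{arcosh}y$ for $x,y\ge1$. Hence

$$\psi\le2\operatorname{arcosh}\Lambda+2\sqrt\mu\le4p(\sigma+\sqrt\mu).$$

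Combining these estimates gives

$$\eta/r\le C/T_\star.\tag{5}$$

Let $u_{k,j}=e^{-\eta k}$ for $k\ge0$, and let $u$ vanish on negative levels. Define $b=u-\beta\bar Mu$ on nonnegative levels. By (b) and (4), $b$ is supported on level zero and $0\le b\le u$.

**The random instance.** Take a large integer $R$ and put $\Sigma=\{0,\dots,R\}\times\mathcal J$. A point $x$ has one block $x_s\in\mathbb R^D$ for each $s\in\Sigma$. Its norm is

$$\|x\|_c=\big\|(\|x_s\|_2)_s\big\|_*,$$

where the sequence is extended by zero. This norm has distortion at most $\delta$.

Draw independent *keys* $v_s$ uniformly from $\{\pm D^{-1/2}\}^D$. Let $\Pi$ be the Euclidean projection onto the unit ball of $\mathbb R^D$, and define

$$\chi_s(x)=\Big(\langle v_s,\Pi x_s\rangle-\frac1R\Big)_+,\qquad F_i(x)_s=\Big(b_s+\beta\sum_{s'\in\Sigma}M_i(s,s')\chi_{s'}(x)\Big)v_s.$$

We have $|\chi_s(x)-\chi_s(y)|\le\|x_s-y_s\|_2$. Nonnegativity of the matrices and monotonicity of the norm show that $F_i$ is $\ell$-Lipschitz and that $\bar F$ is a $\beta$-contraction.

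Below, $o(1)$ refers to $R\to\infty$ and is uniform in $D$ and the keys. Put $x^\circ=(u_sv_s)_{s\in\Sigma}$. Extended by zero, the vector $\chi(x^\circ)$ differs from $u$ in Euclidean norm by at most

$$\sqrt{|\Sigma|}/R+\|u\mathbf1_{k>R}\|_2=o(1).$$

Hence $\|\bar F(x^\circ)-x^\circ\|_c=o(1)$, and contraction gives $\|x^\star-x^\circ\|_c=o(1)$.

Each $M_i$ is stochastic and connects only adjacent levels, so $(M_iu)_s\le e^\eta u_s$ on $\Sigma$. Therefore

$$\|F_i(x^\star)\|_c+\|x^\star\|_c\le52\|u\|_*+o(1).$$

For large $R$, Assumption 1 holds with $L=\ell$ and $B=53\|u\|_*$.

**The spread of information.** For $s=(k,j)$, define

$$t_i(s)=kr-\min\{r,\operatorname{dist}(i,O_s)\},\qquad\mathcal K_i(t)=\{s\in\Sigma:t_i(s)\le t\}.$$

These sets have four properties for $t\ge0$.

1. $\mathcal K_i(t)$ contains level zero.
2. If $M_i(s,s')>0$, then $s\in\mathcal K_i(t)$ if and only if $s'\in\mathcal K_i(t)$. Indeed, (c) gives $t_i(s)=t_i(s')$.
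3. If $i'$ equals or neighbors $i$, then $\mathcal K_{i'}(t)\subseteq\mathcal K_i(t+1)$.
4. $\mathcal K_i(t)$ contains no coordinate whose level satisfies $(k-1)r>t$.

Consider a *censored run* of the algorithm, with the same random seed. In this run, an evaluation by agent $i$ after $t$ gossip steps is answered with $\chi_s$ replaced by zero for all $s\notin\mathcal K_i(t)$. By properties 1 and 2, this modified operator involves only the keys in $\mathcal K_i(t)$. By property 3 and induction, everything that agent $i$ holds at this time is a function of those keys and the seed.

Each of its queries $x$ is therefore independent of $v_s$ for $s\notin\mathcal K_i(t)$. Hoeffding's inequality gives

$$\Pr(\chi_s(x)>0)\le e^{-D/(2R^2)}.$$

By property 4, the same bound holds for the averaged output $\hat x$ and every $s$ of level at least $k_0=\lfloor T/r\rfloor+2$. Choose

$$D=\big\lceil2R^2\log\big(4m(T+1)Q|\Sigma|\big)\big\rceil.$$

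By a union bound, with probability at least $1/2$ all these gates vanish. The true and censored runs then coincide, by induction over the queries.

On this event, every block of level at least $k_0$ satisfies

$$\|\hat x_s-u_sv_s\|_2\ge\|\Pi\hat x_s-u_sv_s\|_2\ge u_s-1/R.$$

Monotonicity and shift invariance give

$$\|\hat x-x^\star\|_c\ge\|u\mathbf1_{k\ge k_0}\|_*-o(1)=e^{-\eta k_0}\|u\|_*-o(1).$$

Fix $R$, independently of $Q$, so that the right side is at least $e^{-\eta k_0}B/60$. Since $\eta<4$,

$$\mathbb E\|\hat x-x^\star\|_c^2\ge\frac{e^{-16}}{7200}B^2e^{-2\eta T/r}.$$

Now apply (5). The dimension is $d=D|\Sigma|=O(\log Q)$. The bound on $m$ follows from Lemmas 1 and 2 and $\Lambda\le\Gamma$. ∎

## B Detailed Analysis of Algorithm 1

### B.1 Preliminaries

Since $\Gamma\ge1/\beta$, we have $1\le\lambda^2\le1/\mu$. Equip stacked windows with the Hilbert norm

$$\|z\|^2=\frac1m\sum_i\sum_{k=0}^w\omega^{2k}\|z_{i,k}\|_e^2,$$

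and note that $\sum_{k\ge0}\omega^{2k}\le4/3$.

Each $\bar F_i$ is $\Gamma$-Lipschitz in $\|\cdot\|_e$. The map $z\mapsto(az_k+(1-a)z_{k-1})_{k\ge1}$ has weighted norm at most $a+(1-a)\omega=\Gamma^{-2}$. Thus every $G_i$ is a $1/\Gamma$-contraction.

Fix an epoch. Let $\xi$ be the fixed point of $\frac1m\sum_iG_i$, and put $h_i^\circ=\lambda(\xi-G_i(\xi))$. Both $h$ and $h^\circ$ have mean zero over agents. With $\tilde x=x-\xi$ and $\tilde h=h-h^\circ$, define

$$V^2=\|\tilde x\|^2+\langle\tilde h,(I-P)^\dagger\tilde h\rangle.$$

The second term lies between $\|\tilde h\|^2$ and $\frac43\|\tilde h\|^2$.

### B.2 Analysis of the inner loop

**Lemma 3 (One round).** Let $z$ solve the exact local equations

$$z_i+\lambda(z_i-G_i(z_i))=x_i+h_i.$$

Then $\|z-\xi\|\le2V$. If the communication update uses $z'$ in place of $z$, the new energy satisfies

$$V_+\le\Big(1-\frac1{12\lambda}\Big)V+\|z'-z\|.$$

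*Proof.* Put $\tilde z=z-\xi$ and $f_i=\lambda(z_i-G_i(z_i))-h_i^\circ$, so that $\tilde z+f=\tilde x+\tilde h$. Contraction of the $G_i$ gives $\|\tilde z-f/\lambda\|^2\le(1-\lambda^{-2})\|\tilde z\|^2$. Equivalently,

$$2\langle\tilde z,f\rangle\ge\lambda^{-1}\big(\|\tilde z\|^2+\|f\|^2\big).$$

In particular, $\|\tilde z\|\le\|\tilde x+\tilde h\|\le2V$.

First take $z'=z$. The new errors are $P\tilde z$ and $\tilde h-(I-P)\tilde z$. Since $P^2+I-P\preceq I$,

$$\begin{aligned}V_+^2&\le\|\tilde z\|^2-2\langle\tilde h,\tilde z\rangle+\langle\tilde h,(I-P)^\dagger\tilde h\rangle\\&=V^2-2\langle\tilde z,f\rangle-\|f-\tilde h\|^2\\&\le V^2-\lambda^{-1}\big(\|\tilde z\|^2+\|f\|^2+\|f-\tilde h\|^2\big).\end{aligned}$$

The last bracket is at least $V^2/6$, because $\tilde x=\tilde z+(f-\tilde h)$ and $\tilde h=f-(f-\tilde h)$. This proves the exact case. By the same matrix inequality, replacing $z$ by $z'$ moves the new state by at most $\|z'-z\|$ in the energy norm. ∎

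From here on, $V$ and all other errors are also taken in root mean square over the samples. Let $e_y$ be the value of $\mathcal E^{1/2}$ for the estimates $y_i$ at the start of the epoch. Put

$$\zeta=\delta(1+L)\sqrt{8\tau/N}.$$

**Lemma 4 (One epoch).** Put $\nu=\lambda^2\mu/3\le1/3$. Pathwise,

$$\|\xi_k-x^\star\|_c\le e^{-\nu k}\|\bar y-x^\star\|_c,\qquad\bar y=\frac1m\sum_iy_i.\tag{6}$$

If $\zeta\le1/(384\lambda^2)$, then

$$V_K\le e^{-K/(24\lambda)}V_0+192\lambda^2\zeta(e_y+B).\tag{7}$$

*Proof.* We have $\xi_0=\bar y$ and $\xi_k=\bar F(a\xi_k+(1-a)\xi_{k-1})$. Each step multiplies the distance to $x^\star$ by at most

$$\frac{\beta(1-a)}{1-\beta a}=1-\frac\mu{1-\beta a}.$$

Since $1-\beta a\le1-\Gamma^{-5}\le3/\lambda^2$, this proves (6).

Next consider a point $x$ chosen before a batch, and let $M=L\|x-x^\star\|_c+B$. Each sampling error has $\|\cdot\|_e$-norm at most $2M$. Its conditional mean given the history $l\ge1$ samples earlier has norm at most $2Mc_{\rm mix}r_{\rm mix}^l$. Expanding the square bounds the conditional mean-square error of the batch average by $8\tau M^2/N$. Summing over blocks and agents gives

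$$\|\widehat G(z')-G(z')\|\le\zeta\big(\|z'-\xi\|+2e_y+B\big)$$

for every window $z'$ chosen before the batch. Here we used (6) to bound $\|\xi-x^\star\|$ by $2e_y$.

Let $D_t$ be the distance of the $t$-th local iterate from the exact local solution. Lemma 3 gives $D_0\le3V$. The noiseless local map has Lipschitz constant at most $1-1/(2\lambda)$, so

$$D_{t+1}\le\Big(1-\frac1{2\lambda}\Big)D_t+\zeta(D_t+2V+2e_y+B).$$

By the choices of $H$ and $\zeta$,

$$D_H\le3e^{-H/(4\lambda)}V+4\lambda\zeta(2V+2e_y+B)\le\frac V{24\lambda}+8\lambda\zeta(e_y+B).$$

Insert this in Lemma 3 and iterate to obtain (7). ∎

### B.3 Analysis of the outer loop

We now prove Theorem 2. For large $C_0$, the assumption on $N$ implies the condition on $\zeta$ in Lemma 4.

Let $g_i^\star=\lambda(x^\star-\bar F_i(x^\star))$. Let $e_g$ be the root mean square of $\|g_i-g_i^\star\|_e$ over agents and samples. By (6), for $k\ge1$,

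$$\|h_{i,k}^\circ-g_i^\star\|_e\le3\lambda\Gamma e^{-\nu k}\|\bar y-x^\star\|_c.\tag{8}$$

Also $h_{i,0}^\circ=\lambda(\bar y-y_i)$. At the start of the epoch, every block of $\tilde x$ therefore has root mean square at most $2e_y$. Every block of $\tilde h$ has root mean square at most $e_g+3\lambda\Gamma e_y$. Hence

$$V_0\le7\lambda\Gamma(e_y+e_g).$$

At the end of the epoch, the last blocks of $\tilde x$ and $\tilde h$ have root mean square at most $\omega^{-w}V_K$. By (6) and (8),

$$e_y^+\le e^{-\nu w}e_y+\delta\omega^{-w}V_K,\qquad e_g^+\le3\lambda\Gamma e^{-\nu w}e_y+\omega^{-w}V_K.$$

Define the Lyapunov function $\Psi=e_y+\kappa e_g$, with $\kappa=\nu/(12\lambda\Gamma)$. Then

$$\Psi^+\le(1+\nu/4)e^{-\nu w}e_y+2\Gamma\omega^{-w}V_K\le e^{-3\nu w/4}\Psi+2\Gamma\omega^{-w}V_K.$$

We have $A\ge2$ and $e^{\nu w}\le\omega^{-w}\le(1+\Gamma^2)/\mu$. Thus each of $\lambda$, $\Gamma$, $1/\nu$, $1/\kappa$, $\omega^{-w}$ and $e^{\nu w}$ is at most $A^7$. Substituting (7) gives a universal constant $C_1$, independent of $C_0$, such that

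$$\Psi^+\le\Big[e^{-3\nu w/4}+A^{C_1}\big(e^{-K/(24\lambda)}+\zeta\big)\Big]\Psi+A^{C_1}\zeta B.$$

Moreover,

$$e^{-\nu w/2}-e^{-3\nu w/4}\ge\frac\nu4e^{-\nu w}\ge A^{-16}.$$

Our parameters give $e^{-K/(24\lambda)}\le A^{-C_0/24}$ and $\zeta\le3A^{1-C_0/2}$. For large $C_0$, the square bracket is therefore at most $e^{-\nu w/2}$.

Initially $\Psi\le B+\kappa\lambda B\le2B$. After $j$ epochs,

$$\mathcal E\le\Psi^2\le8B^2e^{-\nu wj}+\frac{A^C(1+L)^2\tau B^2}N.\tag{9}$$

It remains to count gossip steps. The choice of $w$ gives $\log A\le2w\log(1+\Gamma^2)$. We also have

$$\frac{\log(1+\Gamma^2)}\lambda=\tanh\psi\,\log(1+\cosh^2\psi)\le\min\{1,\psi\}(1+2\psi)\le3\psi.$$

Consequently,

$$\frac K{\nu w}\le\frac{C\log(1+\Gamma^2)}{\lambda\mu}\le\frac{C\psi}\mu.$$

The first $j$ epochs use $T\le CjK/\sqrt{1-\rho}\le C\nu wjT_\star$ gossip steps. Together with (9), this proves the error bound.

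Finally, $\lambda\le1/(\lambda\mu)=\tanh\psi/\mu$ and $\log\Gamma\le\psi$. Hence $K\le C(\psi/\mu)\log(1/\mu)$, which bounds the length of an epoch. Each message contains $w+1\le2+\log_2(1/\mu)$ vectors. ∎

## C Specialization to Decentralized Q-learning

We prove Corollary 2, decreasing $\varepsilon_0$ if necessary.

**Upper bound.** Let one sample consist of an independent next state for every state-action pair. The sampled Bellman operators satisfy Assumption 1 with $\beta=\ell=L=\gamma$, $\delta=\sqrt d$ and $B=2/(1-\gamma)$. Here $\psi=\operatorname{arcosh}(\sqrt d/\gamma)=O(\log d)$, so Corollary 1 applies.

**Lower bound.** Put $\mu=1-\gamma$ and

$$R=\Big\lfloor\frac{\log(1/(8\varepsilon))}{96\mu}\Big\rfloor.$$

For small $\varepsilon_0$, we have $R-1\ge c\mu^{-1}\log(1/\varepsilon)$ and $\max\{24,R+1\}\le\sqrt d$. Use the network of Lemma 1 with the largest $p$ such that $n\le\sqrt d$. Then $p\ge c\log d$.

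The MDPs have one action and states $\{0,\dots,R\}\times[n]$, padded to size $d$ with absorbing states of reward zero. Level zero is absorbing with reward one. All higher levels have reward zero, and agent $i$ follows the deterministic transitions (3).

Let $\eta$ solve (4) with $\sigma=1$ and $\beta=\gamma$. The averaged MDP has

$$Q^\star(k,j)=\frac{e^{-\eta k}}{\mu},\qquad\eta\le48\mu.$$

By properties 1–3 in Appendix A.3, every table held by agent $i$ after $t$ gossip steps is supported on $\mathcal K_i(t)$. If $t<(R-1)r$, property 4 shows that all tables vanish on level $R$. Every output then has squared error at least

$$\frac{B^2}4e^{-2\eta R}\ge2\varepsilon B^2.$$

The required number of gossip steps is therefore at least

$$(R-1)r\ge\frac{c\log d}{(1-\gamma)\sqrt{1-\rho}}\log\frac1\varepsilon.\qquad∎$$
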